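# Selecting Diverse Features without Choosing a Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral regularizer scores $k$ unit-norm features by summing a function $f$ over the eigenvalues of their Gram matrix. We ask how well one selection can serve all such regularizers simultaneously. We give a polynomial-time ranking of the features whose first $k$ entries are within a factor $(1+o(1))\ln k/\ln\ln k$ of optimal, for every $k$ and every continuous, non-negative, concave $f$. This factor is best possible, including its leading constant. A convex relaxation finds, on every instance, a set within an absolute constant of the best simultaneous guarantee. Finally, if some weighting of the features has stable rank at least $k$, then one random set of expected size $k$ attains, in expectation, the Marchenko–Pastur value of every submodular spectral regularizer. Under this hypothesis, knowing the regularizer in advance does not improve the asymptotic worst-case value.

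## 1 Introduction

Diverse features make a regression model easier to interpret and less sensitive to noise. Das, Dasgupta and Kumar [7] formalized this by adding a regularizer $\sum_i f(\lambda_i(C_S))$ to the $R^2$ objective, where $C_S$ is the Gram matrix of the selected set $S$. They proposed three kinds of submodular regularizers, two of them with a free parameter, and optimized one regularizer at a time.

This leaves the user with a choice that the data do not settle. For instance, the right smoothing constant for the entropy regularizer depends on a noise level that is usually unknown. In the experiments of [7], the choice had little effect on robustness. In this paper we determine how much it can matter: is there a single set that is diverse in all of these senses?

Our contributions are the following. Throughout, the features have unit norm.

(i) We determine the worst-case loss. For all continuous, non-negative, concave regularizers together it is $(1+o(1))\ln k/\ln\ln k$, and one deterministic ranking attains it for all $k$ (Theorem 5). Submodularity is not needed. The smoothed entropies $\ln(1+\lambda/\delta)$ alone force the same loss (Theorem 11). For the generalized ranks $\lambda^\alpha$ the loss is $\Theta(\sqrt{\ln k/\ln\ln k})$ (Theorem 12).

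(ii) We give a convex relaxation with a rounding that preserves all these regularizers up to an absolute constant. It approximates the best simultaneous guarantee on each instance (Theorem 7). Convex relaxations were raised as an open direction in [7].

(iii) When some weighting of the features has stable rank at least $k$, we show that one determinantal sample meets the Marchenko–Pastur bound in expectation for every submodular spectral regularizer (Theorem 8). The bound is asymptotically sharp for each regularizer separately (Proposition 10). The same sample controls the regression fit. If the stable rank exceeds $k$, it also controls the coefficient noise $\sum_i1/\lambda_i$, which [7] set aside as non-submodular.

## 2 Related work

A spectral regularizer is submodular on all positive semidefinite matrices exactly when $f'$ is operator antitone [1, 10, 18]. Bilmes, Bhatt and Das [4] compare several such regularizers for data selection and introduce weakly submodular variants. The guarantees in [4, 7] concern a fixed $f$.

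Simultaneous optimality goes back to Kiefer [14] in experimental design, and Harman [13] studies the least efficiency of a design over orthogonally invariant criteria. Goel and Meyerson [11] approximate all symmetric concave objectives of a vector at once. We borrow their idea of combining solutions for partial sums at different scales. For general monotone submodular functions, maximizing the minimum of many objectives has no polynomial-time approximation within the budget unless P = NP [15].

Theorem 8 is related to restricted invertibility [5, 20], which bounds the least eigenvalue of a subset under a stable rank hypothesis. Volume sampling and interlacing polynomials give related bounds for the determinant and the inverse trace [17, 21, 22]. These works treat particular criteria, whereas Theorem 8 covers the whole submodular class with one distribution. Free probability methods control the entire spectrum, with error terms that are small when the random model is nearly free [24]. We need no such condition.

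Our algorithms use locally maximal volume [12], the peeling of successive local optima [19], and sampling in the style of ridge leverage scores [6].

## 3 Preliminaries

Let $X_1,\dots,X_n$ be unit vectors with Gram matrix $C$, and let $2\le k\le n$. For a unit target $Z$, let $b_i=\langle X_i,Z\rangle$, and let $R^2(S)$ be the squared length of the projection of $Z$ on the span of $S$. Put
$$A(x)=\sum_i x_iX_iX_i^T,\qquad A_S=A(\mathbf 1_S).$$
The matrices $A_S$ and $C_S$ have the same non-zero eigenvalues. We list eigenvalues in decreasing order. The *stable rank* of a weighting $x\ge0$ is $\operatorname{tr}A(x)/\|A(x)\|$.

Running times assume that $C$ is rational. We ignore numerical errors in eigendecompositions and convex programs, which can be made exponentially small.

Write $f(S)=\sum_{i=1}^{|S|}f(\lambda_i(C_S))$ and $\mathrm{OPT}(f)=\max_{|T|=k}f(T)$. Let $\mathcal F_k$ be the class of continuous, non-negative, concave functions on $[0,k]$. Up to scaling and additive constants, it contains the three regularizers of [7] on $k$-sets:

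- smoothed entropy, $\ln(1+\lambda/\delta)$;
- generalized rank, $\lambda^\alpha$ for $0<\alpha\le1$;
- spectral variance, $\lambda(k-\lambda)$.

It also contains $1-\delta/(\delta+\lambda)$, a smoothed form of the coefficient noise. We omit the offsets used in [7]. Adding a non-negative constant preserves every approximation guarantee.

**Definition 1 (Efficiency and price)** *The efficiency of a $k$-set $S$ for a family $\mathcal F$ is $\inf_{f\in\mathcal F}f(S)/\mathrm{OPT}(f)$, where $0/0=1$. The price of $\mathcal F$ is the supremum, over all feature collections, of the reciprocal of the best efficiency of a $k$-set.*

### 3.1 Tails of the spectrum

For $A\succeq0$, let $\tau_j(A)=\sum_{i>j}\lambda_i(A)$, and write $\tau_j(S)=\tau_j(A_S)$. Equivalently, $\tau_j(A)$ is the minimum of $\operatorname{tr}((I-P)A)$ over orthogonal projections $P$ of rank at most $j$. Hence $\tau_j$ is monotone, homogeneous, concave and superadditive. Moreover,
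$$\tau_{i+j}(A+B)\le\tau_i(A)+\tau_j(B),\qquad \operatorname{tr}\min(A,t)=\min_{j\ge0}\,\bigl(jt+\tau_j(A)\bigr).\tag{1}$$
For $t>0$ define
$$G_t(S)=\sum_{i\ge2}\min(\lambda_i(C_S),t)=\min_{j\ge1}\,\bigl((j-1)t+\tau_j(S)\bigr).$$

**Lemma 2** *Let $S,T$ be $k$-sets and $\rho\ge1$. If $G_t(T)\le\rho\,G_t(S)$ for all $t$, then $f(T)\le\rho f(S)$ for all $f\in\mathcal F_k$. The hypothesis holds if, for each $j\ge1$, there is $j'\ge1$ with*
$$j'-1\le\rho(j-1)\quad\text{and}\quad\tau_{j'}(T)\le\rho\,\tau_j(S).$$

**Proof.** Let $h_t(\lambda)=\min(\lambda,t)-t\lambda/k$. Every $f\in\mathcal F_k$ is its affine interpolant at $0$ and $k$ plus $\int_{(0,k)}h_t\,d\sigma(t)$, where $\sigma=-f''\ge0$. Since $\operatorname{tr}C_S=k$, the affine part contributes the same non-negative constant to every $k$-set. By (1), $h_t(S)=\min(k-t,G_t(S))$. This proves the first claim. The second follows from the formula for $G_t$. ∎

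## 4 Algorithms

We first give the ranking for arbitrary features, then the algorithm that adapts to the instance, and then the sampler for features of large stable rank.

### 4.1 One ranking for all regularizers

Let $U$ be a pool of at least $q$ features. A *batch* of size $q$ is a linearly independent $q$-set $B\subseteq U$ such that no single exchange with $U\setminus B$ multiplies $\det C_B$ by more than $1+1/n$. Local search finds one in polynomial time. If $U$ has rank less than $q$, any $q$-subset counts as a batch. A batch of size two is a *pair*.

**Lemma 3** *Let $B$ be a batch of size $q$ from $U$, and let $W\subseteq U\setminus B$ with $|W|\le k$. For $j<q$,*
$$\tau_j(B)\ge\Bigl(1-\frac jq\Bigr)^2\frac{q\,\tau_{q-1}(W)}{(1+1/n)k}.$$

**Proof.** We may assume $\tau_{q-1}(W)>0$, so $U$ has rank at least $q$. Fix $i\in B$. Some member of $W$ has squared distance at least $\tau_{q-1}(W)/k$ from the span of $B\setminus\{i\}$. By local optimality, the squared distance of $X_i$ from that span is at least $\delta=\tau_{q-1}(W)/((1+1/n)k)$.

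This squared distance equals $1/(C_B^{-1})_{ii}$, so $\operatorname{tr}C_B^{-1}\le q/\delta$. Cauchy–Schwarz on the smallest $q-j$ eigenvalues gives $\tau_j(B)\ge(q-j)^2\delta/q$. ∎

**Lemma 4** *Suppose $S$ contains $N$ disjoint pairs, each taken from a pool that included all features outside $S$. If $x\in[0,1]^n$ and $\sum_i x_i\le k$, then $\tau_1(A(x))\le(1+8k/N)\,\tau_1(S)$.*

**Proof.** Let $d$ be the sine of the angle between two lines, which is a metric. Choose a line $\ell$ with $\sum_{i\in S}d(X_i,\ell)^2=\tau_1(S)$, and put $\eta=\tau_1(S)/N$. Some pair $\{a,a'\}$ satisfies $d(a,\ell)^2+d(a',\ell)^2\le\eta$. Then $d(a,a')^2\le2\eta$, and we may assume $d(a,\ell)^2\le\eta/2$.

For $i\notin S$, local optimality gives $d(X_i,a)^2\le4\eta$, and hence $d(X_i,\ell)^2\le8\eta$. Now use $\tau_1(A(x))\le\sum_ix_i\,d(X_i,\ell)^2$. ∎

Set $q_1=2$ and $q_l=\lceil l/\ln l\rceil\,q_{l-1}$ for $l\ge2$. Let $M(u)$ be the least $l\ge2$ with $q_l\ge3u\sqrt{\ln l}$. The Peeling algorithm builds a list in rounds $u=1,2,\dots$, always taking batches from the features not yet listed. Round $u$ is as follows.

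1: Append pairs until $8u$ pairs have been listed.

2: For $l=2,\dots,M(u)$, append batches of size $q_l$ until the batches of that size hold at least $u$ features in total.

If too few features remain for a batch, the algorithm appends them and stops.

**Theorem 5** *Fix $\theta\in[0,1)$. Every $k$-set $S$ containing the first $\lceil(1-\theta)k\rceil$ features of the Peeling list satisfies*
$$f(S)\ge(1-\theta-o(1))\,\frac{\ln\ln k}{\ln k}\,\mathrm{OPT}(f)\qquad\text{for all }f\in\mathcal F_k.$$
*The $o(1)$ term tends to zero as $k\to\infty$, uniformly in the features and in $f$.*

**Proof.** Since $\ln q_l\sim l\ln l$, we have $M=M(u)\sim\ln u/\ln\ln u$. Put $\omega=\sqrt{\ln M}$. The ratios $q_l/q_{l-1}$ for $l\le M$ lie between $3$ and $O(M/\omega^2)$. Therefore $\sum_{l\le M}q_l=O(uM/\omega)$, and the first $u$ rounds call for $(1+o(1))Mu$ features.

Let $u$ be the last round completed within the first $\lceil(1-\theta)k\rceil$ positions. Define
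$$\rho=1+\frac{1+1/k}{(1-1/\omega)^2}\cdot\frac ku=\frac{1+o(1)}{1-\theta}\cdot\frac{\ln k}{\ln\ln k}.$$
Fix a $k$-set $T$. We check the condition of Lemma 2 for large $k$.

For $j=1$, take $j'=1$ and apply Lemma 4 with $N=8u$ and $x=\mathbf 1_T$.

For $j>3u$, take $j'=k$. Then $\tau_k(T)=0$ and $k-1\le\rho(j-1)$.

For $2\le j\le3u$, let $q$ be the least $q_l$ with $q_l\ge\omega j$. Then $2\le l\le M$ and $q=O(jM/\omega)$. The set $W=T\setminus S$ was available throughout the first $u$ rounds. Summing Lemma 3 over the batches of size $q$ and using superadditivity gives
$$\tau_{q-1}(W)\le(\rho-1)\,\tau_j(S).$$
Take $j'=j+q-1$. By (1),
$$\tau_{j'}(T)\le\tau_j(T\cap S)+\tau_{q-1}(W)\le\rho\,\tau_j(S).$$
Finally, $j'=O(jM/\omega)$, so $j'-1\le\rho(j-1)$. ∎

With $\theta=0$, the theorem applies to every prefix of the list. With $\theta>0$, the free positions can be spent on prediction. By the argument of [8], $\lfloor\theta k\rfloor$ steps of forward regression recover a $1-e^{-\gamma\lfloor\theta k\rfloor/k}$ fraction of the best $k$-set $R^2$, where $\gamma$ is the submodularity ratio. One set therefore carries a guarantee for $R^2(S)+\nu f(S)$ for all $\nu\ge0$ and all $f\in\mathcal F_k$.

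### 4.2 A convex relaxation

For $x\in[0,1]^n$ with $\sum_ix_i\le k$, define
$$G_t(x)=\min\Bigl\{(k-1)t,\ \min_{1\le j<k}\bigl((j-1)t+\tau_j(A(x))\bigr)\Bigr\}.$$
This function is concave and non-decreasing in $x$. It equals $G_t(S)$ at the indicator of a $k$-set $S$.

**Lemma 6** *Given $x$, one can find in expected polynomial time a $k$-set $S$ with $G_t(S)\ge c\,G_t(x)$ for all $t>0$, where $c=2^{-12}$.*

**Proof.** Peel off $\max(1,\lfloor k/4\rfloor)$ pairs and put them in $S$. By Lemma 4, the final set will satisfy $\tau_1(A(x))\le57\,\tau_1(S)$.

Let $x'=x/16$ and $A=A(x')$. Consider each power of two $J$ with $128\le J\le k/32$ and $a_J:=\tau_J(A)>0$. Put $t_J=a_J/J$. By (1), $\operatorname{tr}\min(A,t_J)\ge a_J$. So there is a symmetric contraction $W_J$ such that $Y_J=W_JAW_J$ satisfies $Y_J\preceq t_JI$ and $\operatorname{tr}Y_J=a_J$.

Form $S'$ by including each $i$ independently with probability
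$$p_i=\min\Bigl\{1,\ x_i'\Bigl(1+\sum_J\|W_JX_i\|^2/t_J\Bigr)\Bigr\}.$$
If there is no such $J$, take $S'=\emptyset$. We have $\mathbb E|S'|\le k/16+\sum_JJ\le k/8$, so $|S'|\le k/2$ with probability at least $3/4$.

Fix $J$, drop it from the subscripts, and let
$$\hat Y=\sum_{i\in S'}\frac{x_i'}{p_i}\,WX_iX_i^TW\preceq WA_{S'}W.$$
The $i$th summand has trace $s_i=x_i'\|WX_i\|^2/p_i$, which is at most $t$ whenever $p_i<1$. Thus $\sum_ip_i(1-p_i)s_i^2\le ta$, and $\mathbb E\operatorname{tr}\hat Y^2\le2ta$.

Let $g=\operatorname{tr}\min(\hat Y,t)$. The inequality $\min(\lambda,t)\ge\lambda-\lambda^2/(4t)$ gives $\mathbb Eg\ge a/2$. Adding or removing $i$ changes $g$ by at most $s_i$. The Efron–Stein inequality then gives $\operatorname{Var}g\le ta=a^2/J$, so $\Pr[g<a/4]\le16/J$. These probabilities sum over $J$ to at most $1/4$.

When $g\ge a/4$ and $j\le J/8$,
$$\tau_j(S')\ge\tau_j(\hat Y)\ge g-jt\ge a/8=\tau_J(A(x))/128.\tag{2}$$
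Repeat the sampling until all these events hold. Add $S'$ to $S$, and pad $S$ to size $k$.

It remains to compare each term of $G_t(S)$ with $G_t(x)$, for arbitrary $t$. The pairs handle $j=1$. For $j\ge2$, let $J$ be the least power of two with $J\ge\max(128,8j)$, so $J\le128(j-1)$. If $J\le k/32$, then (2) gives $G_t(x)\le128\bigl((j-1)t+\tau_j(S)\bigr)$. Otherwise, $G_t(x)\le(k-1)t\le4096(j-1)t$. ∎

**Theorem 7** *Let $e^*$ be the best efficiency for $\mathcal F_k$ of a $k$-set in the given instance. One can find in expected polynomial time a $k$-set of efficiency at least $c^2e^*/4$.*

**Proof.** All non-zero eigenvalues of principal submatrices of $C$ exceed some $t_0=2^{-\mathrm{poly}}$. Let $t$ range over $k/2,k/4,\dots$, ending at the first value below $t_0$. Compute $O_t=\max_xG_t(x)$. Then maximize $a$ over $(a,x)$ subject to $a\le1$ and $G_t(x)\ge aO_t$ for all these $t$. These are convex programs.

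Let $S^*$ have efficiency $e^*$. For $t\le k/2$, every $k$-set satisfies $G_t/2\le h_t\le G_t$. Together with Lemma 6, this gives
$$G_t(S^*)\ge\frac{e^*}2\max_TG_t(T)\ge\frac{ce^*}2\,O_t.$$
Hence $a\ge ce^*/2$. Rounding gives $G_t(S)\ge(c^2e^*/2)\max_TG_t(T)$ on the grid.

For a fixed $k$-set, $G_t$ is non-decreasing in $t$ and satisfies $G_{2t}\le2G_t$. It is proportional to $t$ below $t_0$ and constant above $k/2$. So the bound extends to all $t$ at the cost of a factor two, and Lemma 2 applies. ∎

We have not optimized the constant $c$.

### 4.3 One sample for all submodular regularizers

Let $0<y\le1$, and suppose that $x\ge0$ satisfies
$$\sum_ix_i=k,\qquad A(x)\preceq yI.\tag{3}$$
Such an $x$ exists exactly when some weighting has stable rank at least $k/y$. For example, uniform weights work when $\|C\|\le yn/k$. The algorithm is as follows.

1: Find $x$ satisfying (3) by semidefinite programming. If there is a target, maximize $\sum_ix_ib_i^2$.

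2: Sample $S$ from the determinantal point process with marginal kernel $K_{ij}=\sqrt{x_ix_j}\,C_{ij}$, that is, $\Pr[B\subseteq S]=\det K_B$ for all $B$.

The process exists because $0\preceq K\preceq I$, and it can be sampled in polynomial time [16]. Also, $\mathbb E|S|=k$, and $C_S$ is almost surely non-singular.

Let $\mu_y$ be the Marchenko–Pastur law, with density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi y\lambda)$ between $\lambda_\pm=(1\pm\sqrt y)^2$. It has mean $1$ and variance $y$. Its transform $m(t)=\int(t+\lambda)^{-1}d\mu_y$ satisfies $m=1/(t+1-y+ytm)$ [2]. Thus $s=1-tm(t)\in(0,1)$ satisfies
$$(1-s)(1-sy)=st.\tag{4}$$

**Theorem 8** *Under (3), the sample has all of the following properties.*

*(a) $\mathbb Ef(S)\ge k\int f\,d\mu_y$ for every $f:(0,\infty)\to\mathbb R$ with operator antitone derivative.*

*(b) If $y<1$, then $\mathbb E\operatorname{tr}C_S^{-1}\le k/(1-y)=k\int\lambda^{-1}d\mu_y$.*

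*(c) $\mathbb ER^2(S)\ge\sum_ix_ib_i^2/(1+y)$.*

The idea behind (a) is that a random subset of $S$ is again determinantal, with a rescaled kernel. The sample therefore favors large principal minors of every size at once.

**Proof.** Write $A=A(x)$ and fix $s\in(0,1)$. Form $B$ by keeping each element of $S$ independently with probability $s$. Then $B$ is determinantal with kernel $sK$.

Let $\tilde X_i=(I-sA)^{-1/2}X_i$, with Gram matrix $\tilde C$. Put $L=sK(I-sK)^{-1}$, so that $L_{ij}=s\sqrt{x_ix_j}\,\tilde C_{ij}$. The standard formula $p(B)=\det L_B/\det(I+L)$ for the law of $B$ [16] becomes
$$p(B)=\det(I-sA)\,\det\tilde C_B\prod_{i\in B}sx_i.\tag{5}$$
The products $\prod_{i\in B}sx_i$ sum over all $B$ to at most $e^{sk}$. Non-negativity of relative entropy therefore gives
$$\mathbb E\ln\det\tilde C_B\ge-sk-\ln\det(I-sA).\tag{6}$$

Let the columns of $Q$ be an orthonormal basis for the span of $\{\tilde X_i:i\in B\}$. Then
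$$\det C_B=\det\tilde C_B\cdot\det\bigl(Q^T(I-sA)Q\bigr).$$
By concavity of the logarithm, the logarithm of the last factor is at least $\operatorname{tr}\bigl(QQ^T\ln(I-sA)\bigr)$.

We also have $\mathbb E\,QQ^T=sA$, a known identity for determinantal processes [9]. To check it, let $V$ have columns $\sqrt{sx_i}\,\tilde X_i$, so that $VV^T=sA(I-sA)^{-1}$. For any vector $z$,
$$\sum_B\det\bigl(V_B^T(I+\epsilon zz^T)V_B\bigr)=\det\bigl(I+(I+\epsilon zz^T)VV^T\bigr),$$
and the identity follows by differentiating at $\epsilon=0$.

Define $\psi(u)=-u-(1-u)\ln(1-u)$, which is concave and vanishes at $0$. Combining the last two observations with (6), and then using (3), we obtain
$$\mathbb E\ln\det C_B\ge\operatorname{tr}\psi(sA)\ge\frac ky\,\psi(sy).\tag{7}$$

Now fix $t>0$ and expand $\det(tI+C_S)=\sum_{B\subseteq S}t^{|S|-|B|}\det C_B$. Apply Jensen's inequality with the conditional law of $B$ given $S$. With $H$ denoting binary entropy in nats, (7) yields
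$$\mathbb E\ln\det(tI+C_S)\ge k\,\Phi(s,t),\qquad \Phi(s,t)=H(s)+(1-s)\ln t+\frac{\psi(sy)}y.$$
The parameter $s$ appears only in the analysis, so we may take $s=s(t)=1-tm(t)$. By (4),
$$\partial_s\Phi=\ln\frac{(1-s)(1-sy)}{st}=0.$$
Consequently $\frac d{dt}\Phi(s(t),t)=(1-s)/t=m(t)$. As $t\to\infty$ we have $s=O(1/t)$, so $\Phi(s(t),t)-\ln t\to0$. These two facts identify $\Phi(s(t),t)$ and give
$$\mathbb E\ln\det(tI+C_S)\ge k\int\ln(t+\lambda)\,d\mu_y(\lambda).\tag{8}$$
A limit gives the same bound at $t=0$. Moreover,
$$\mathbb E\sum_i(\lambda_i(C_S)-1)^2=\mathbb E\sum_{i\ne j\in S}C_{ij}^2\le\operatorname{tr}A^2\le yk.\tag{9}$$

By Loewner's theorem [3], every $f$ in (a) has the form
$$f(\lambda)=f(1)+a(\lambda-1)-a'(\lambda-1)^2+\int_{[0,\infty)}\Bigl(\ln\frac{t+\lambda}{t+1}-\frac{\lambda-1}{t+1}\Bigr)d\sigma(t),$$
with $a'\ge0$ and $\sigma\ge0$. The integrand is non-positive, so we may exchange the order of integration. The terms linear in $\lambda-1$ contribute zero to both sides of (a). Thus (8) and (9) prove (a).

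For (b), formula (5) also holds with $s=1$, where it describes $S$. Since $(C_S^{-1})_{ii}$ is the inverse squared distance of $X_i$ from the span of the other selected features,
$$\mathbb E\operatorname{tr}C_S^{-1}=\sum_Bp(B)\sum_{i:\,X_i\notin\operatorname{span}X_B}x_i\,\frac{\operatorname{dist}^2(\tilde X_i,\operatorname{span}\tilde X_B)}{\operatorname{dist}^2(X_i,\operatorname{span}X_B)}.$$
Each ratio is at most $\|(I-A)^{-1}\|\le1/(1-y)$.

For (c), we use Maurey's sampling argument. Let $Y=\sum_{i\in S}b_iX_i$ and $r=Z^TAZ=\sum_ix_ib_i^2$. Then $\mathbb E\langle Z,Y\rangle=r$. By the Schur product theorem,
$$\mathbb E\|Y\|^2=\|AZ\|^2+r-b^T(K\circ K\circ C)\,b\le(1+y)r.$$
Finally, $R^2(S)\ge2\langle Z,Y\rangle/(1+y)-\|Y\|^2/(1+y)^2$. Taking expectations proves (c). ∎

For example, suppose the features contain an orthonormal $k$-set $T$, and take $y=1$. The sample has expected fit at least $R^2(T)/2$, whatever the submodularity ratio. Its expected generalized rank at $\alpha=1/2$ is at least $8k/(3\pi)$, compared with the optimum $k$.

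For monotone regularizers, we can pass to a single set of size exactly $k$.

**Corollary 9** *Under (3), obtain a $k$-set $S'$ from $S$ by adding or deleting as few features as possible. With probability $1-o(1)$ as $k\to\infty$, every continuous non-decreasing $f$ on $[0,\infty)$ with $f(0)=0$ and operator antitone derivative satisfies*
$$f(S')\ge(1-7k^{-1/6})\,k\int f\,d\mu_y\ge(1-y/4-o(1))\,\mathrm{OPT}(f).$$

**Proof.** Such an $f$ is a non-negative mixture of $\lambda$ and the functions $\ln(1+\lambda/t)$. Each of the latter is a mixture of functions $\lambda/(t+\lambda)$. By (4),
$$(1+t)\int\frac\lambda{t+\lambda}\,d\mu_y=(1+t)s=1-ys(1-s)\ge1-\frac y4.$$
Hence $\int f\,d\mu_y\ge(1-y/4)f(1)$. Since $\mathrm{OPT}(f)\le kf(1)$ by concavity, the second inequality follows.

Let $N_S(z)$ count the eigenvalues of $C_S$ above $z$. By interlacing, it changes by at most one when a feature is added or removed. Pemantle and Peres [23] show that any such function of a determinantal set of mean size $k$ deviates from its mean by more than $a$ with probability at most $5\exp(-a^2/(16(a+2k)))$.

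Apply this with $a=k^{2/3}$ to $|S|$, and to $N_S(z)$ just before each of the at most $k$ points where $\mathbb EN_S(z)$ falls below a positive integer. By monotonicity in $z$, with probability $1-o(1)$,
$$N_{S'}(z)\ge\mathbb EN_S(z)-3k^{2/3}\qquad\text{for all }z\ge0.$$
Also, $\mathbb EN_S(z)\le2k/z^2$ by (9). Split $f(S')=\int_0^\infty N_{S'}(z)f'(z)\,dz$ at $z=k^{1/6}$. For $z\ge1$ we have $f(z)\le zf(1)$ and $f'(z)\le f(1)$. Therefore
$$f(S')\ge\mathbb Ef(S)-5k^{5/6}f(1).$$
Theorem 8(a) and $f(1)\le\frac43\int f\,d\mu_y$ finish the proof. ∎

The value in Theorem 8(a) and (b) cannot be improved asymptotically, even by exhaustive search for a known regularizer.

**Proposition 10** *Fix $y\in(0,1]$. For all large $k$ there are features satisfying (3) such that $\mathrm{OPT}(f)\le k\int f\,d\mu_y+o(k)$ for each fixed concave, $\mu_y$-integrable $f$ on $(0,\infty)$. Here $f(0)$ is defined as a limit.*

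**Proof.** Take $n=k^2$ independent standard Gaussian vectors in dimension $d=\lceil(1+k^{-1/4})k/y\rceil$, and normalize them. With high probability, their squared lengths before normalization are $d\,(1+O(\sqrt{\ln k/k}))$, and the matrix $\Gamma$ they form has $\|\Gamma\|^2=n\,(1+O(k^{-1/2}))$. So $x_i=k/n$ satisfies (3).

For a fixed $k$-set $T$, consider the 2-Wasserstein distance between the singular value distribution of $\Gamma_T/\sqrt d$ and the law of $\sqrt\lambda$ under $\mu_y$. It tends to zero in probability by the Marchenko–Pastur theorem [2]. By the Hoffman–Wielandt inequality, it is $(kd)^{-1/2}$-Lipschitz in $\Gamma_T$. Gaussian concentration bounds the probability of any fixed deviation by $e^{-\Omega(k^2)}$.

There are only $e^{O(k\ln k)}$ sets $T$. Hence we can choose the features so that the spectra of all $C_T$ converge to $\mu_y$ uniformly in $T$. Subtract from $f$ a supporting line at $1$. The difference is non-positive and upper semicontinuous, and the claim follows from weak convergence. ∎

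## 5 The price of a family of regularizers

We now determine the prices of the two parametric families in [7]. Both lower bounds use the following instance, with different parameters.

For $l=1,\dots,m$, block $l$ consists of $k$ copies of each of the vectors
$$\sqrt{1-a_l}\,e_0+\sqrt{a_l}\,e_{l,i},\qquad 1\le i\le d_l,$$
where all the $e$'s are orthonormal and $d_l\le k$. Suppose a $k$-set $S$ takes $w_lk$ features from block $l$. Let $T_l$ be a $k$-set spread evenly over block $l$.

Removing the $e_0$ coordinate subtracts a positive semidefinite matrix of rank one from the Gram matrix. For non-decreasing concave $f$ with $f(0)=0$, interlacing and Jensen's inequality therefore give
$$f(S)\le f(k)+\sum_ld_l\,f(w_lka_l/d_l),\qquad f(T_l)\ge d_l\,f(\lfloor k/d_l\rfloor a_l).\tag{10}$$

### 5.1 Smoothed differential entropy

**Theorem 11** *The family $\{\ln(1+\lambda/\delta):\delta>0\}$ and the class $\mathcal F_k$ both have price $(1+o(1))\ln k/\ln\ln k$.*

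**Proof.** The upper bound is Theorem 5. For the lower bound, set
$$L=\lceil\ln k\cdot\ln\ln k\rceil,\qquad m=\lfloor\ln k/\ln L\rfloor-1,\qquad d_l=L^l,\qquad a_l=L^{-l}.$$
Given $S$, choose $l$ with $w_l\le1/m$. Let $\eta=(\ln\ln k)^{-1/2}$ and $\delta=k/(\eta L^{2l})$. Since $d_l\le k/L$, (10) gives $f(T_l)\ge(1-o(1))\,\eta d_l$.

Block $p$ contributes at most $L^p\ln(1+\eta w_pL^{2(l-p)})$ to the bound on $f(S)$. The blocks with $p\ge l$ together contribute at most $\eta d_l(w_l+1/L)$. The blocks with $p<l$ and the term $f(k)$ contribute at most
$$\sum_{i=1}^lL^{l-i}\ln(1+L^{2i})=O(d_l\ln L/L).$$
Since $\ln L/(\eta L)=o(1/m)$, we conclude that $f(S)/f(T_l)\le(1+o(1))/m$. ∎

### 5.2 Generalized rank

**Theorem 12** *The family $\{\lambda^\alpha:0<\alpha\le1\}$ has price $\Theta(\sqrt{\ln k/\ln\ln k})$.*

**Proof.** Write $\alpha=1/(1+\beta)$ with $\beta\ge0$, and assume $k$ is large.

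*Lower bound.* Take $m=\lfloor\sqrt{\ln k/\ln\ln k}\rfloor$, $D=\lfloor k^{1/m}\rfloor$, $d_l=D^l$ and $a_l=e^{-l^2}$. For $m/2\le i\le m$, use $\beta=2i/\ln D$. Then (10) gives
$$\frac{f(S)}{f(T_i)}\le2e^{-\alpha i^2}+2\sum_lw_l^\alpha\,e^{-\alpha(l-i)^2}.$$
Here $\beta=O(1/\ln m)$. So $\alpha\ge1/2$, and $w^\alpha\le m^{1-\alpha}(w+1/m)=O(w+1/m)$. The average of the right side over $i$ is therefore $O(1/m)$.

*Upper bound.* For a $k$-set $T$, let
$$\varphi_T(\beta)=(1+\beta)\ln\sum_i\lambda_i(C_T)^\alpha=\max_p\Bigl(\sum_ip_i\ln\lambda_i(C_T)+(1+\beta)H(p)\Bigr).$$
Here $p$ ranges over distributions on the non-zero eigenvalues, and $H$ is Shannon entropy. Thus $\varphi=\max_T\varphi_T$ is a maximum of lines with slopes in $[0,\ln k]$, each lying below some $\varphi_T$.

Set $\rho=5\sqrt{\ln k/\ln\ln k}$, $h=1/\ln\rho$ and $N=\lceil\sqrt{h\ln k}\,\rceil$. For each integer $i\ge0$, cut $[ih,(i+1)h]$ into at most $2N$ pieces. We can arrange that each piece has length at most $h/N$, and that the slope of $\varphi$ varies by at most $(\ln k)/N$ in its interior. A maximizing line at an interior point is then within $1$ of $\varphi$ on the whole piece. So each piece has a set $T$ with $\varphi_T\ge\varphi-1$ throughout.

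Give this set the weight $w=e^{-i}/\rho$. On its piece, $w\ge\rho^{-(1+\beta)}$. The weights of all pieces sum to at most $2Ne/((e-1)\rho)\le1$. We may therefore apply Lemma 6 to $x=\sum w\mathbf 1_T$.

The resulting set satisfies, for every piece and every $t$,
$$\operatorname{tr}\min(C_S,t)=\min(k,t+G_t(S))\ge c\operatorname{tr}\min(wC_T,t).$$
On $[0,k]$, the function $\lambda^\alpha$ is a non-negative mixture of the functions $\min(\lambda,t)$. Using the piece that contains $\beta$, we get
$$f(S)\ge c\,w^\alpha f(T)\ge\frac c{e\rho}\,\mathrm{OPT}(f).\qquad∎$$

## 6 Conclusions

For arbitrary unit-norm features, leaving a non-negative concave regularizer unspecified costs a factor $(1+o(1))\ln k/\ln\ln k$ in the worst case. When some weighting has stable rank at least $k$, one sample attains in expectation the best asymptotic worst-case value of every submodular spectral regularizer.

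We have not proved the Marchenko–Pastur bound for all concave regularizers, and our sample does not control the extreme eigenvalues. Whether (3) always yields a $k$-set that is asymptotically as good as $\mu_y$ for every concave regularizer remains open, as does the best constant in Theorem 7.
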